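\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eP}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bt}[1]{\left\langle #1\right\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\tw}[1]{\widetilde{#1}}
\newcommand{\Pall}{P_{\mathrm{all}}}
\newcommand{\Pper}{P_{\mathrm{per}}}

\title{The Price of a Periodic Waveform in the Weak Entrainment of Heterogeneous Oscillator Ensembles}
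\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much energy can be lost by using one periodic waveform to entrain $N$ uncoupled oscillators with arbitrary non-constant phase response curves. The oscillators are state-space systems that share a scalar open-loop input and remain near their limit cycles. We work in the weak forcing limit, in which the frequency detunings tend to zero while the ensemble is otherwise fixed. We prove that some waveform at the target frequency entrains the ensemble with at most $C(\log N/\log\log N)^2$ times the energy of the best input of any kind, where $C$ is an absolute constant. This order is sharp. For specially constructed phase response curves, an input that alternates slowly between two waveforms at two frequencies is cheaper than every single waveform by a factor $c(\log N/\log\log N)^2$. The upper bound comes with an explicit formula that gives both minimum energies up to the same factor and is exact for two oscillators. With two input channels the bound fails, and the loss can be at least of order $N$.
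\end{abstract}

\section{Introduction}\label{secintro}

A rhythmic input can make oscillators with different natural frequencies run at one common frequency. This effect, called entrainment, sets circadian clocks, locks electronic and chemical oscillators, and is used in the electrical stimulation of neurons \cite{pikovsky01}. An implanted stimulator sends one signal to many cells that it cannot observe individually, and the energy of this signal is limited by the battery and by the tolerance of the tissue \cite{kuncel04}. One therefore wants to know the least energy with which a common open-loop input can entrain a given population.

For weak inputs, this question is usually approached by reducing each oscillator to its phase response curve (PRC) and averaging. Harada, Tanaka, Hankins and Kiss \cite{harada10} found the waveform of given energy with the widest locking range. Zlotnik and Li \cite{zlotnik12} derived the minimum energy waveform for an ensemble with a common PRC and an interval of natural frequencies. They stressed that such a design must remain effective for the original state-space system under parameter uncertainty, and they tested this by simulating Hodgkin--Huxley neurons. The method has since been extended to fast entrainment \cite{zlotnik13}, subharmonic locking \cite{zlotnik14}, prescribed phase patterns \cite{zlotnik16} and global convergence \cite{kato21}.

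The cells of a real population do not share a PRC, and periodic stimuli for ensembles with uncertain PRCs have been computed by Wilson and Moehlis \cite{wilson14} and by Wilson, Holt, Netoff and Moehlis \cite{wilson15}. All of these designs assume from the outset that the input repeats a single waveform. With a common PRC, only the slowest and fastest oscillators constrain that waveform. With $N$ different PRCs there are $N$ nonconvex constraints, and waveforms that suit different parts of the population can cancel when added. An input that changes its waveform over time might avoid this cancellation, and slow frequency modulation is known to enlarge the region in which an oscillator responds stably \cite{lucas18}. In the related problem of broadcasting from several antennas to $N$ receivers, a fixed beam can cost of order $N$ times the value of the convex relaxation \cite{luo07}. To our knowledge, the cost of the single-waveform assumption in entrainment has not been determined for heterogeneous ensembles.

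In this paper, we determine its worst case up to absolute constants. For $N$ uncoupled oscillators that share one scalar input and remain near their limit cycles, the largest possible ratio of the minimum energy of a periodic waveform to the minimum energy of an arbitrary input is, in the weak forcing limit, of order
\begin{equation}\label{Gdef}
G(N)=\left(\frac{\log N}{\log\log N}\right)^2 .
\end{equation}
Periodic forcing is thus optimal up to a polylogarithmic factor, however dissimilar the oscillators are, but it is not optimal up to any constant factor. For the common-PRC ensembles of \cite{zlotnik12} there is no loss, so the optimum of the averaged problem solved there is, to leading order, the optimum over all inputs for the state-space system.

The proofs use several ideas from probability and convex geometry. The upper bound combines randomized rounding \cite{raghavan87}, a small ball inequality of Lata{\l}a and Oleszkiewicz \cite{latala05}, and the double sampling argument of Vapnik and Chervonenkis \cite{vapnik71}. The lower bound adapts Szarek's volumetric proof of Kashin's splitting theorem \cite{szarek78} to sums over arithmetic progressions of harmonics.

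In the following section, we describe the model and state the main theorem. In Section \ref{secent}, we derive necessary and sufficient conditions for entrainment by weak inputs. We prove the upper bound in Section \ref{secens} and the lower bound in Section \ref{secmod}. In Section \ref{secrob}, we treat ensembles indexed by a continuum of uncertain parameters, and Section \ref{secconc} contains our conclusions. Two probabilistic lemmas are proved in Appendices \ref{apppeak} and \ref{appprog}.

\section{Phase models and minimum energies}\label{secpv}

Consider $N$ uncoupled oscillators
\begin{equation}\label{sys1}
\dot x_i=f_i(x_i,\eP)+g_i(x_i)u(t),\qquad i=1,\dots,N,
\end{equation}
where $f_i$ and $g_i$ are smooth, $u(t)\in\bR$ is a common control, and $\eP>0$ is small. For $\eP=0$ and $u=0$, each system is assumed to have an exponentially stable limit cycle of frequency $\Omega=2\pi/T$, with a PRC $Z_i$ that is not constant. The systems need not resemble one another. For small $\eP$ the $i$th cycle persists, and we write its frequency as $\Omega+\eP\delta_i+O(\eP^2)$.

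Fix a small compact neighborhood $U_i$ of each cycle, independent of $\eP$. On $U_i$ the asymptotic phase $\psi_i$ is a smooth function of $(x_i,\eP)$, and Floquet theory provides a Lipschitz function $\rho_i$, comparable to the distance from the cycle, that decays exponentially when $u=0$ (see \cite{guckenheimer75,hoppensteadt97}). Differentiating along (\ref{sys1}) gives
\begin{equation}\label{sys2}
\dot\psi_i=\Omega+\eP\delta_i+Z_i(\psi_i)u+O\big(\eP^2+(\eP+\rho_i)|u|\big),\qquad
\dot\rho_i\le-a\rho_i+O(|u|),
\end{equation}
where $a>0$ and the implied constants depend on the ensemble. We use (\ref{sys1}) only through (\ref{sys2}). Every smooth $Z$ and every $\delta$ can occur, as is shown by the planar oscillator given near the unit circle by $\dot r=r(1-r^2)$, $\dot\psi=\Omega+\eP\delta+Z(\psi)u$.

An input is any locally square integrable function $u$. As in \cite{zlotnik12}, its energy is its mean square,
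\[
\cJ[u]=\limsup_{t\to\infty}\frac1t\int_0^tu(s)^2\,\rd s .
\]
We say that $u$ \emph{entrains} the ensemble if, for some initial states on the cycles, each $x_i$ remains in $U_i$ and $\psi_i(t)/t\to\Omega$. We say that $u$ \emph{phase-locks} the ensemble if, for all initial states on the cycles, each $x_i$ remains in $U_i$ and $\psi_i(t)-\Omega t$ is bounded. Our lower bounds on energy assume only entrainment, and the inputs that we construct achieve phase-locking, so the results hold for either notion.

A \emph{waveform} is a real $2\pi$-periodic function $v$ that is square integrable over a period. We write $\bt{v}$ for its average, $\tw v=v-\bt{v}$, $\|v\|=\bt{v^2}^{1/2}$, $\|v\|_1=\bt{|v|}$ and $\wh v(k)=\bt{ve^{-\ri k\theta}}$. The two energies to be compared are
\begin{align*}
\Pall&=\liminf_{\eP\to0}\ \eP^{-2}\inf\{\cJ[u]: u\text{ entrains the ensemble}\},\\
\Pper&=\liminf_{\eP\to0}\ \eP^{-2}\inf\{\|v\|^2: u(t)=v(\Omega t)\text{ entrains the ensemble}\}.
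\end{align*}
We compare both with the explicit quantity
\begin{equation}\label{P0}
P_0=\max_{\lambda\in\bR^N\setminus\{0\}}\frac{\big(\sum_i\lambda_i\delta_i\big)^2}{Q(\lambda)},\qquad
Q(\lambda)=\max_{\vphi_1,\dots,\vphi_N}\Big\|\sum_i\lambda_iZ_i(\cdot+\vphi_i)\Big\|^2 .
\end{equation}
Averaging over the phases shows that $Q(\lambda)\ge\sum_i\lambda_i^2\|\tw Z_i\|^2>0$.

\begin{theorem}\label{main}
There are absolute constants $0<c<C$ such that the following statements hold for ensembles (\ref{sys1}) with one scalar input and non-constant PRCs.
\begin{enumerate}
\item[(a)] Every ensemble of $N\ge3$ oscillators satisfies
\[
P_0\le\Pall\le\Pper\le C\,G(N)\,P_0 .
\]
If $N\le2$, then $P_0=\Pall=\Pper$.
\item[(b)] For every $N\ge3$ there is an ensemble of $N$ oscillators, whose PRCs are trigonometric polynomials and whose detunings are $\delta_i=\pm1$, such that
\[
\Pper\ge c\,G(N)\,\Pall>0 .
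\]
\end{enumerate}
\end{theorem}

Throughout, $c$ and $C$ denote absolute constants whose values may change from line to line.

\section{Entrainment by arbitrary weak inputs}\label{secent}

The interaction function of a PRC $Z$ with a waveform $v$ is the continuous function
\begin{equation}\label{Lamb}
\Lambda_{Z,v}(\vphi)=\bt{Z(\theta+\vphi)v(\theta)},\qquad \wh\Lambda_{Z,v}(k)=\wh Z(k)\overline{\wh v(k)} .
\end{equation}
It satisfies $|\Lambda_{Z,v}|\le\|Z\|\|v\|$ and $\Lambda_{Z,v(\cdot+t)}(\vphi)=\Lambda_{Z,v}(\vphi-t)$. Formal averaging leads to the locking condition
\begin{equation}\label{lock}
\delta_i+\Lambda_{Z_i,v}\ \text{ has a zero for every } i .
\end{equation}
In this section we justify (\ref{lock}) and find what replaces it for arbitrary inputs. We begin with a sufficient condition that allows the waveform to vary slowly.

\begin{lemma}\label{lemsuff}
Let $v(\tau,\theta)$ be a trigonometric polynomial in $\theta$ whose coefficients are piecewise smooth and $\tau_0$-periodic in $\tau$. Let $\Pi_i:\bR\to\bR$ be the time-$\tau_0$ map of
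\begin{equation}\label{avg}
\frac{\rd\vphi}{\rd\tau}=\delta_i+\Lambda_{Z_i,v(\tau,\cdot)}(\vphi).
\end{equation}
If $\Pi_i(\vphi)-\vphi$ takes both signs for every $i$, then $u(t)=\eP v(\eP t,\Omega t)$ phase-locks the ensemble for all small $\eP$, and $\eP^{-2}\cJ[u]\to\tau_0^{-1}\int_0^{\tau_0}\|v(\tau,\cdot)\|^2\rd\tau$.
\end{lemma}

\begin{proof}
Since $u=O(\eP)$, (\ref{sys2}) gives $\rho_i=O(\eP)$. Hence $x_i$ remains in $U_i$, and the error in the phase equation is $O(\eP^2)$. Let $\phi_k$ be the value of $\psi_i-\Omega t$ at $t=k\tau_0/\eP$. First-order averaging over one interval of length $\tau_0/\eP$ \cite{sanders07} gives $\phi_{k+1}=\Pi_i(\phi_k)+O(\eP)$, uniformly in $k$ and in the initial phase. The map $\Pi_i$ is increasing and commutes with translation by $2\pi$. Choose $\vphi_\pm$ with $\Pi_i(\vphi_-)>\vphi_-$ and $\Pi_i(\vphi_+)<\vphi_+$, and translate them by multiples of $2\pi$ so that $\vphi_-\le\phi_0\le\vphi_+$. For small $\eP$, induction gives $\vphi_-\le\phi_k\le\vphi_+$ for all $k$. The formula for the energy follows by averaging $v^2$ over the same intervals.
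\end{proof}

An arbitrary input may use a different waveform in each period. To describe it, we define a \emph{mixture} for $\delta\in\bR^N$ to be a random waveform $V$ together with random phases $\Phi_1,\dots,\Phi_N$, all taking finitely many values, such that
\begin{equation}\label{mix}
\delta_i+\bE\,\Lambda_{Z_i,V}(\Phi_i)=0\quad\text{for every }i .
\end{equation}
Let $\mathcal E(\delta)$ be the infimum of $\bE\|V\|^2$ over mixtures for $\delta$. A random choice between two mixtures is again a mixture, so $\mathcal E$ is convex. It is finite on the $i$th coordinate axis: take $V$ to be a multiple of $\tw Z_i$, take $\Phi_i=0$, and for $j\ne i$ take $\Phi_j$ to be a zero of the zero-mean function $\Lambda_{Z_j,V}$. Therefore $\mathcal E$ is finite and continuous on $\bR^N$. Moreover,
\[
\sup_\delta\big[2\lambda\cdot\delta-\mathcal E(\delta)\big]
=\sup_{v,\vphi}\Big[-2\Big\langle v\sum_i\lambda_iZ_i(\cdot+\vphi_i)\Big\rangle-\|v\|^2\Big]=Q(\lambda).
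\]
Convex duality, followed by optimization over the length of $\lambda$, gives
\begin{equation}\label{dual}
\mathcal E(\delta)=\sup_\lambda\big[2\lambda\cdot\delta-Q(\lambda)\big]=P_0 .
\end{equation}

\begin{proposition}\label{propred}
Every ensemble (\ref{sys1}) satisfies
\[
P_0\le\Pall\le\Pper=\inf\{\|v\|^2: v\text{ satisfies (\ref{lock})}\},
\]
with equality throughout if $N\le2$.
\end{proposition}

\begin{proof}
Fix $P>\Pall$. For arbitrarily small $\eP$ there is an entraining input with $\cJ[u]<P\eP^2$. On $I_r=[rT,(r+1)T)$, put $V_r(\theta)=\eP^{-1}u(rT+\theta/\Omega)$ and $\vphi_{ir}=\psi_i(rT)$. By (\ref{sys2}), $\psi_i(t)$ differs from $\vphi_{ir}+\Omega(t-rT)$ on $I_r$ by $O(\int_{I_r}(\eP+|u|))$. Substituting this into (\ref{sys2}) and applying the Cauchy--Schwarz inequality, we obtain
\[
\psi_i((r+1)T)-\psi_i(rT)-2\pi=\eP T\big[\delta_i+\Lambda_{Z_i,V_r}(\vphi_{ir})\big]+O\Big(\int_{I_r}(\eP^2+u^2+\rho_i^2)\Big).
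\]
The inequality for $\dot\rho_i$ gives $\int_0^t\rho_i^2=O(\int_0^tu^2)$. Summing over $r<R$ and using $\psi_i(t)/t\to\Omega$, we find for large $R$ that
\begin{equation}\label{emp}
\delta_i+\frac1R\sum_{r<R}\Lambda_{Z_i,V_r}(\vphi_{ir})=O(\eP),\qquad \frac1R\sum_{r<R}\|V_r\|^2\le P .
\end{equation}
A uniformly random $r<R$ thus defines a mixture for a vector within $O(\eP)$ of $\delta$. By (\ref{dual}) and the continuity of $\mathcal E$, we have $P_0\le P$. Hence $P_0\le\Pall$.

If $P>\Pper$, the input can be taken $T$-periodic, so that all $V_r$ equal one waveform $v_\eP$. Then (\ref{emp}) and the intermediate value theorem give phases at which $\delta_i+\Lambda_{Z_i,v_\eP}=O(\eP)$. Along a subsequence these phases converge and $v_\eP$ converges weakly. The limit $v$ satisfies (\ref{lock}) and $\|v\|^2\le P$.

Conversely, let $v$ satisfy (\ref{lock}). After $\tw v$ is multiplied by a factor slightly larger than $1$, each function $\delta_i+\Lambda_{Z_i,v}$ either takes both signs or vanishes identically. We remove the second possibility by adding a small zero-mean waveform that has nonzero interaction with every $Z_i$. A long partial Fourier sum preserves both signs, and Lemma \ref{lemsuff} applies to it. Therefore $\Pper\le\|v\|^2$.

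Finally, let $N=2$, and let $(V,\Phi)$ be a mixture. In the Hilbert space of random waveforms, let $\mu_1Z_1(\cdot+\Phi_1)+\mu_2Z_2(\cdot+\Phi_2)$ be the projection of $V$ on the span of the two vectors $Z_i(\cdot+\Phi_i)$. By the intermediate value theorem, their inner product equals $\bt{Z_1(\cdot+\vphi)Z_2}$ for some fixed $\vphi$. The pair $Z_1(\cdot+\vphi)$, $Z_2$ then has the same Gram matrix. Hence $v=\mu_1Z_1(\cdot+\vphi)+\mu_2Z_2$ satisfies (\ref{lock}) and $\|v\|^2\le\bE\|V\|^2$, so $\Pper\le P_0$. The case $N=1$ follows in the same way with $\mu_2=0$.
\end{proof}

For a common PRC and an interval of detunings, (\ref{lock}) holds as soon as it holds at the two endpoints. The case $N=2$ therefore shows that the optimum of the problem in \cite{zlotnik12} cannot be improved, at leading order, by any other input. For larger $N$, we must convert a mixture into a single waveform at a controlled cost.

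\section{Entrainment of an ensemble by a single waveform}\label{secens}

For a zero-mean waveform $Y$, write $h_Y(v)=\max_\vphi\Lambda_{Y,v}(\vphi)\ge0$. The purpose of this section is to prove the following statement.

\begin{proposition}\label{propround}
Let $\cY$ be a family of at most $N$ zero-mean waveforms, where $N\ge3$. Let $V$ be a random zero-mean waveform, taking finitely many values, with $\bE\,h_Y(V)\ge1$ for all $Y\in\cY$. Then there is a zero-mean waveform $v$ such that
\[
h_Y(v)\ge1\ \text{ for all }Y\in\cY,\qquad \|v\|^2\le C\,G(N)\,\bE\|V\|^2 .
\]
\end{proposition}

This completes the proof of Theorem \ref{main}(a). Indeed, given a mixture $(V,\Phi)$, put $v_0=\bE\bt{V}$ and $\delta_i'=\delta_i+\bt{Z_i}v_0$. Whenever $\delta_i'\ne0$, put $Y_i=-\tw Z_i/\delta_i'$. Equation (\ref{mix}) says that $\bE\Lambda_{Y_i,\tw V}(\Phi_i)=1$, so Proposition \ref{propround} applies to $\tw V$. For the resulting $v$, the function $\Lambda_{Y_i,v}$ has mean zero and maximum at least $1$, and hence takes the value $1$. When $\delta_i'=0$, the zero-mean function $\Lambda_{\tw Z_i,v}$ has a zero. Thus $v_0+v$ satisfies (\ref{lock}), and its energy is $v_0^2+\|v\|^2\le CG(N)\bE\|V\|^2$. It remains to apply (\ref{dual}) and Proposition \ref{propred}.

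To prove Proposition \ref{propround}, we may assume that $N$ exceeds a large absolute constant, because $G\ge e^2$. Replacing each value of $V$ by twice a long partial Fourier sum, we may assume that these values are trigonometric polynomials, so that all sums over harmonics below are finite. After rescaling $V$ and $\cY$, we may also assume that $\bE\|V\|^2=1$. Set
\begin{equation}\label{par}
n=2\lceil10\log N\rceil,\quad m=\frac{1000\log N}{\log\log N},\quad A=10m,\quad H=m^{1/5},\quad\beta=m^{-2/5}.
\end{equation}

\subsection*{A list of waveforms that serves each oscillator many times}

We first find finitely many zero-mean trigonometric polynomials $W_j$ such that
\begin{equation}\label{list}
\sum_j\|W_j\|^2\le32n,\qquad \#\{j:h_Y(W_j)\ge1\}\ge n\quad\text{for all }Y\in\cY .
\end{equation}
Take independent copies $V^{(j)}$ of $V$, and put $W_j=4nV^{(j)}/(n+j)$ for $j\ge1$. Since $h_Y(V)$ is bounded, all sufficiently large $j$ contribute nothing to the counts in (\ref{list}), and we discard them. Each count is a sum of independent indicators with mean
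\[
\bE\,\#\{j\ge1:j\le4n\,h_Y(V)-n\}\ge3n-1\ge2n .
\]
By Chernoff's bound, it is less than $n$ with probability at most $e^{-n/4}\le N^{-5}$. Also $\bE\sum_j\|W_j\|^2\le16n$. Markov's inequality and a union bound show that (\ref{list}) holds with positive probability. We fix such a list.

\subsection*{The random waveform}

For $k\ge1$, let $\sigma_k^2=n^{-1}\sum_j|\wh W_j(k)|^2$, so that $\sum_k\sigma_k^2\le16$. Let $t_j$ be uniform phases, $\gamma_k$ standard real Gaussian variables and $\eta_k$ uniform signs, all independent. We superpose shifted copies of the $W_j$, and then add noise to each harmonic:
\begin{equation}\label{vdef}
w=H\sum_jW_j(\cdot+t_j),\qquad \wh v(k)=\wh w(k)+A\sigma_ke^{\ri\arg\wh w(k)}(\gamma_k+\ri\eta_k),\quad k\ge1 .
\end{equation}
Here $\arg0=0$, $\wh v(0)=0$ and $\wh v(-k)=\overline{\wh v(k)}$. The term containing $\eta_k$ is perpendicular to the other terms, so that
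\begin{equation}\label{floor}
|\wh v(k)|\ge A\sigma_k\quad\text{for every }k\ge1 .
\end{equation}
The shifted waveforms are independent and have expectation zero. Hence
\begin{equation}\label{energy}
\bE\|v\|^2\le32H^2n+64A^2\le C\,G(N).
\end{equation}
We will show that $\bP\{h_Y(v)<1\}\le N^{-2}$ for each $Y\in\cY$. Together with (\ref{energy}), Markov's inequality and a union bound, this proves Proposition \ref{propround}.

Fix $Y$, and put $X=\Lambda_{Y,v}$, $X_j=\Lambda_{Y,W_j}$ and $B_k=A\sigma_k|\wh Y(k)|$. Then
\begin{equation}\label{Xdef}
X(\vphi)=H\sum_jX_j(\vphi-t_j)+2\sum_kB_k\big[\gamma_k\cos(k\vphi+\alpha_k)+\eta_k\sin(k\vphi+\alpha_k)\big],
\end{equation}
where the angles $\alpha_k$ depend only on $t=(t_j)$, and
\begin{equation}\label{coef}
\sum_j|\wh X_j(k)|^2=nB_k^2/A^2 .
\end{equation}
Because $X$ has mean zero, the nonnegative function $\max X-X$ has mean $\max X$. It follows that
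\begin{equation}\label{elem}
|\wh X(k)|\le\max X,\qquad \|X\|_1\le2\max X .
\end{equation}
We distinguish three cases, which depend only on the deterministic numbers $B_k$.

\subsection*{Case I: One harmonic is strong}

Suppose that $B_k\ge1$ for some $k$. Then (\ref{floor}) and (\ref{elem}) give $\max X\ge1$ with certainty.

\subsection*{Case II: The noise is spread over many harmonics}

Let $b_k=\min(B_k,\beta)$ and $\Sigma^2=\sum_kb_k^2$, and suppose that $\Sigma^2\ge m\beta^2=m^{1/5}$. We use two facts about a centered Gaussian vector $\Xi$ in a finite-dimensional normed space. Anderson's inequality \cite{anderson55} states that translating a ball away from the origin cannot increase its probability. The inequality of Lata{\l}a and Oleszkiewicz \cite[Theorem 4]{latala05} states that
\begin{equation}\label{LO}
\bP\{\|\Xi\|\le s\,\mathsf m\}\le\tfrac12(2s)^{\mathsf m^2/(4\varsigma^2)},\qquad0\le s\le1,
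\end{equation}
where $\mathsf m$ is the median of the norm of $\Xi$, and $\varsigma^2$ is the largest variance of a linear functional of norm one.

Condition on $t$ and on the signs $\eta_k$. Write $B_k\gamma_k$, in law, as $b_k\gamma_k'+(B_k^2-b_k^2)^{1/2}\gamma_k''$ with independent standard Gaussians, and condition on the $\gamma_k''$ as well. By (\ref{elem}) and Anderson's inequality, the conditional probability that $\max X<1$ is at most
\[
\bP\{\|\Xi\|_1\le2\},\qquad\text{where}\quad\Xi(\vphi)=2\sum_kb_k\gamma_k'\cos(k\vphi+\alpha_k).
\]
We apply (\ref{LO}) with the norm $\|\cdot\|_1$. Since $\|\cdot\|_1\le\|\cdot\|$, we have $\varsigma\le\sqrt2\beta$. The variance of $\Xi(\vphi)$ is at most $4\Sigma^2$ and has average $2\Sigma^2$ over $\vphi$. Its square root therefore has average at least $\Sigma$, and $\bE\|\Xi\|_1\ge\sqrt{2/\pi}\,\Sigma$. By the Gaussian Poincar\'e inequality, $\|\Xi\|_1$ has variance at most $\varsigma^2$, so its mean and median differ by at most $\varsigma$. For large $N$ it follows that $\mathsf m\ge\Sigma/2\ge\beta\sqrt m/2=m^{1/10}/2$. Taking $s=2/\mathsf m$ in (\ref{LO}), we obtain
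\[
\bP\{\max X<1\}\le\big(8m^{-1/10}\big)^{m/32}=N^{-1000/320+o(1)}\le N^{-2}.
\]

\subsection*{Case III: The response consists of narrow peaks}

In the remaining case, all $B_k<1$ and $\Sigma^2<m\beta^2$. Here we show that some peak of the first sum in (\ref{Xdef}) survives. The tool is the following lemma, which is proved in Appendix \ref{apppeak}.

\begin{lemma}\label{lempeak}
There is an absolute constant $\kappa>0$ with the following property. Let $F_1,\dots,F_q$, $r$ and $e_1,\dots,e_\nu$ be zero-mean trigonometric polynomials, and let $\cU$ be a linear space of such polynomials. Suppose that
\[
\max F_j\ge1\ \text{ for all }j,\qquad\sum_j\|F_j\|^2\le\kappa,\qquad\max_\vphi\sum_ae_a(\vphi)^2\le\kappa,\qquad\dim\cU\le\kappa q .
\]
Let $t_1,\dots,t_q$ be independent uniform phases. With probability at least $1-6\cdot2^{-q/2}$, every function
\begin{equation}\label{adv}
\sum_jF_j(\cdot-t_j)+r+\chi+\sum_ax_ae_a
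\end{equation}
with $\chi\in\cU$ and $\sum_ax_a^2\le q$ has maximum at least $\kappa$.
\end{lemma}

The set $S=\{k:B_k>\beta\}$ has fewer than $m$ elements, and $\sum_{k\notin S}B_k^2<m^{1/5}$. Let $\cU$ be spanned by $\cos k\vphi$ and $\sin k\vphi$ for $k\in S$. Write $X_j=X_j^S+\frac12F_j$, where $X_j^S$ is the orthogonal projection of $X_j$ on $\cU$. By the Cauchy--Schwarz inequality and (\ref{coef}),
\[
\sum_j\max|X_j^S|^2\le4|S|\sum_{k\in S}\frac{nB_k^2}{A^2}\le\frac n{25},\qquad\sum_j\|F_j\|^2\le\frac{8n\,m^{1/5}}{A^2}.
\]
Thus $\max|X_j^S|>\frac12$ for at most $4n/25$ indices. By (\ref{list}), there is a set $J$ of $q=n/2$ indices with $\max F_j\ge1$.

The function $2X/H$ has the form (\ref{adv}), with the first sum taken over $J$ and with $r=\sum_{j\notin J}F_j(\cdot-t_j)$. Here $\chi$ is the projection of $2X/H$ on $\cU$, and the $e_a$ are the functions $4H^{-1}B_k\cos k\vphi$ and $4H^{-1}B_k\sin k\vphi$ for $k\notin S$. The vector $x$ is the image of $(\gamma_k,\eta_k)_{k\notin S}$ under an orthogonal map that depends only on $t$. By (\ref{par}), the four quantities
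\[
\sum_j\|F_j\|^2,\qquad\sum_ae_a^2\le16m^{-1/5},\qquad\frac{\dim\cU}q\le\frac{4m}n,\qquad\frac2H
\]
are all less than $\kappa$ when $N$ is large.

Apply Lemma \ref{lempeak} conditionally on $(t_j)_{j\notin J}$. Fix a vector $t$ for which its conclusion holds, and fix $(\gamma_k,\eta_k)_{k\in S}$, which then determines $\chi$. The set of $x$ for which $\max X\le1$ is closed and convex, and by the lemma it misses the Euclidean ball of radius $\sqrt q$. It therefore lies in a half-space at distance $\sqrt q$ from the origin. Our random vector satisfies $\bE e^{y\cdot x}\le e^{|y|^2/2}$ for all $y$, so it falls in this half-space with probability at most $e^{-q/2}$. Consequently
\[
\bP\{\max X<1\}\le6\cdot2^{-q/2}+e^{-q/2}\le N^{-2}.
\]
This proves Proposition \ref{propround}, and with it Theorem \ref{main}(a). \qed

\section{Entrainment of an ensemble by two alternating waveforms}\label{secmod}

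We now show that the factor $G(N)$ cannot be reduced. A mixture does not by itself define an entraining input, because the phases drift while each of its waveforms is applied. We avoid this difficulty by dividing the ensemble into a slow group and a fast group. While the input runs at the natural frequency of one group, that group locks without any requirement on the strength of its response, and the waveform can be designed for the other group.

\begin{lemma}\label{lemkey}
Let $V_1$, $V_2$ and the members of a finite family $\cY$ be zero-mean trigonometric polynomials, with $\|V_1\|=\|V_2\|=1$, and let $R>0$. Suppose that
\begin{enumerate}
\item[(i)] for each $Y\in\cY$, neither $\Lambda_{Y,V_1}$ nor $\Lambda_{Y,V_2}$ vanishes identically, and $h_Y(V_1)\ge3$ or $h_Y(V_2)\ge3$;
\item[(ii)] for each waveform $v$ with $\|v\|\le R$, some $Y\in\cY$ has $h_Y(v)\le\frac12$.
\end{enumerate}
Then there is an ensemble of $|\cY|$ oscillators, with trigonometric polynomial PRCs and detunings $\pm1$, for which $\Pall\le1$ and $\Pper\ge R^2$.
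\end{lemma}

\begin{proof}
List the family as $Y_1,Y_2,\dots$, and choose distinct integers $k_i$ larger than the degrees of $V_1$, $V_2$ and all $Y_j$. Put $\eta=1/(4R)$. If $h_{Y_i}(V_1)\ge3$, call $i$ slow and set $\delta_i=-1$. Otherwise call $i$ fast and set $\delta_i=1$. In both cases let
\[
Z_i(\theta)=-\delta_iY_i(\theta)+\eta\cos k_i\theta .
\]
If $\|v\|\le R$, the last term changes the interaction function by at most $\frac14$. For the index supplied by (ii), we then have $|\delta_i+\Lambda_{Z_i,v}|\ge\frac14$ everywhere. Proposition \ref{propred} gives $\Pper\ge R^2$.

For $v(\tau,\theta)=V_1(\theta+\tau)$, equation (\ref{avg}) becomes autonomous in the variable $\vphi-\tau$, with right-hand side $\delta_i-1+\Lambda_{Z_i,V_1}$. This equals $-2+\Lambda_{Y_i,V_1}$ for slow $i$ and $-\Lambda_{Y_i,V_1}$ for fast $i$. By (i), it is a trigonometric polynomial that takes both signs, so it has an asymptotically stable zero $a_i$. Similarly, for $v(\tau,\theta)=V_2(\theta-\tau)$ and the variable $\vphi+\tau$, the right-hand side is $\Lambda_{Y_i,V_2}$ for slow $i$ and $2-\Lambda_{Y_i,V_2}$ for fast $i$. It has an asymptotically stable zero $a_i'$.

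The harmonics $k_i$ allow us to pass between these two regimes. For any smooth paths $\phi_i(\tau)$, the input
\begin{equation}\label{steer}
v(\tau,\theta)=\frac2\eta\sum_i\Big(\frac{\rd\phi_i}{\rd\tau}-\delta_i\Big)\cos k_i(\theta+\phi_i(\tau))
\end{equation}
makes each $\phi_i$ a solution of (\ref{avg}).

Let $\tau_1$ be a large multiple of $2\pi$. We form a cycle of four stages, measuring $\tau$ from the start of each. First apply $V_1(\theta+\tau)$ for time $\tau_1$. Then apply for unit time an input (\ref{steer}) that takes every $a_i$ to $a_i'$. Then apply $V_2(\theta-\tau)$ for time $\tau_1$. Finally, apply for unit time an input (\ref{steer}) that takes every $a_i'$ to $a_i$. The solution starting at $a_i$ passes through $a_i+\tau_1$, $a_i'+\tau_1$ and $a_i'$, and returns to $a_i$.

The two steering maps do not depend on $\tau_1$. By asymptotic stability, the image under $\Pi_i$ of a small fixed interval around $a_i$ therefore shrinks to $a_i$ as $\tau_1\to\infty$. Hence $\Pi_i(\vphi)-\vphi$ takes both signs for large $\tau_1$, and Lemma \ref{lemsuff} applies. The mean of $\|v(\tau,\cdot)\|^2$ over the cycle tends to $1$ as $\tau_1\to\infty$, so $\Pall\le1$.
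\end{proof}

It remains to construct a small family $\cY$ with a large value of $R$. Given a waveform $v$, we will choose $Y$ so that $\Lambda_{Y,v}=(1-p)/4$, where $p\ge0$ has mean one and a tall narrow peak. Such an oscillator responds strongly to $v$, but in the wrong direction. We must arrange that the same $Y$ responds strongly in the right direction to $V_1$ or $V_2$.

Let $L$ be a large integer, and put
\[
D=64^L,\qquad M=D^2,\qquad I=\{M+1,\dots,2M\},\qquad c_l=\frac1L\Big(1-\frac{|l|}L\Big)\quad(|l|<L).
\]
Then $\sum_lc_l=1$, and the Fej\'er kernel $F(\vphi)=L\sum_lc_le^{\ri l\vphi}$ is nonnegative. Call a pair of integers $(b,s)$ \emph{admissible} if $1\le s\le D$ and $b+ls\in I$ for all $|l|<L$. For such a pair and $y\in\bC^I$, write $\cA_{b,s}y=\sum_lc_ly_{b+ls}$. The next lemma, in which $\xi y$ denotes the coordinatewise product, is proved in Appendix \ref{appprog}.

\begin{lemma}\label{lemprog}
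There is an absolute constant $C_0\ge1$ such that, for every large $L$, some $\xi\in\bC^I$ with all $|\xi_k|=1$ has the following property. If $y\in\bC^I$ satisfies $|y_k|\le L$ for all $k$, and $|y_k|\ge C_0$ for at least half of the indices, then
\[
\max\big(|\cA_{b,s}y|,\,|\cA_{b,s}(\xi y)|\big)>1\quad\text{for some admissible }(b,s).
\]
\end{lemma}

Fix this $\xi$, let $\mu=1/(2\sqrt M)$, and define zero-mean waveforms of degree $2M$ and norm one by
\[
\wh V_1(k)=\mu\quad(1\le k\le2M),\qquad
\wh V_2(k)=\begin{cases}-\mu,&1\le k\le M,\\ \mu\,\overline{\xi_k},&k\in I.\end{cases}
\]

\begin{proposition}\label{propfam}
For these waveforms and $R=L/(100C_0)$, there is a family $\cY$ of at most $e^{CL\log L}$ elements that satisfies the hypotheses of Lemma \ref{lemkey}.
\end{proposition}

\begin{proof}
For admissible $(b,s)$ and $\zeta\in\{0,\pm1,\pm\ri\}$, let
\[
p(\vphi)=F(s\vphi)\big(1+\re(\zeta e^{\ri b\vphi})\big).
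\]
This function is nonnegative and has mean one. Its Fourier coefficients at positive frequencies are $Lc_l$ at $ls\le M$ for $1\le l<L$, and $\zeta Lc_l/2$ at $b+ls\in I$ for $|l|<L$. There are at most $3L$ of them, each of modulus at most $1$. Given nonzero complex numbers $z_k$ at these frequencies, define the zero-mean waveform $Y_{p,z}$ by
\[
\wh Y_{p,z}(k)=-\frac{\wh p(k)z_k}{4\mu},\qquad k\ge1 .
\]
With $\Delta=\frac L2\re\sum_{l=1}^{L-1}c_lz_{ls}$, equation (\ref{Lamb}) gives
\begin{equation}\label{resp}
\Lambda_{Y_{p,z},V_1}(0)=-\Delta-\frac L4\re\big(\zeta\cA_{b,s}z\big),\qquad
\Lambda_{Y_{p,z},V_2}(0)=\Delta-\frac L4\re\big(\zeta\cA_{b,s}(\xi z)\big).
\end{equation}

Since $\log(L/\mu)=O(L)$, there is a set $\mathcal N\subset\bC\setminus\{0\}$ of at most $CL^3$ points such that every $z$ with $\mu/L\le|z|\le6$ satisfies $|z'/z-1|\le1/(10L)$ for some $z'\in\mathcal N$. Let $\cY$ consist of the functions $3\mu^{-1}\cos k\theta$ for $1\le k\le2M$, together with those $Y=Y_{p,z'}$ that have all $z_k'\in\mathcal N$ and satisfy $\max(h_Y(V_1),h_Y(V_2))\ge3$. Then
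\[
|\cY|\le2M+5MD(CL^3)^{3L}\le e^{CL\log L}.
\]
For $Y=3\mu^{-1}\cos k\theta$ we have $h_Y(v)=3|\wh v(k)|/\mu$, and in particular $h_Y(V_1)=3$. Both $V_1$ and $V_2$ contain every harmonic from $1$ to $2M$, so (i) holds.

To verify (ii), let $\|v\|\le R$. If $|\wh v(k)|\le\mu/6$ for some $1\le k\le2M$, the corresponding cosine has $h_Y(v)\le\frac12$. Otherwise, the numbers $z_k=\mu/\overline{\wh v(k)}$ satisfy $\mu/L\le|z_k|\le6$, and for every $p$ we have
\begin{equation}\label{bad}
\Lambda_{Y_{p,z},v}=\frac{1-p}4\le\frac14 .
\end{equation}
Because $2\sum_{k\in I}|\wh v(k)|^2\le R^2$, at least half of the indices $k\in I$ have $|\wh v(k)|\le2R\mu$. Thus $y_k=Lz_k/50$ satisfies the hypotheses of Lemma \ref{lemprog}. For some admissible $(b,s)$, one of $L|\cA_{b,s}z|$ and $L|\cA_{b,s}(\xi z)|$ therefore exceeds $50$.

If $|\Delta|\ge4$ for this $s$, take $\zeta=0$. If $|\Delta|<4$, choose $\zeta\in\{\pm1,\pm\ri\}$ so that the term containing $\zeta$ in one of the expressions (\ref{resp}) contributes at least $50/(4\sqrt2)>8$. In either case, one of the two values in (\ref{resp}) is at least $4$.

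Now replace each $z_k$ by its approximation $z_k'\in\mathcal N$. This changes the interaction function with $v$ by at most $2\cdot3L\cdot\frac14\cdot\frac1{10L}=0.15$. Since $|z_k|\le6$, it changes the interaction functions with $V_1$ and $V_2$ by at most $0.9$. Hence $Y=Y_{p,z'}$ belongs to $\cY$, and (\ref{bad}) gives $h_Y(v)\le\frac12$.
\end{proof}

For large $N$, take $L=\lfloor c\log N/\log\log N\rfloor$ with $c$ small enough that $|\cY|\le N$. Apply Lemma \ref{lemkey}, and repeat one oscillator until there are exactly $N$. The resulting ensemble has $\Pall\le1$ and $\Pper\ge L^2/(100C_0)^2$. Also $\Pall\ge P_0>0$, because $\delta\ne0$. For bounded $N$, the inequality $\Pper\ge\Pall$ suffices once $c$ is decreased. This proves Theorem \ref{main}(b). \qed

\medskip

Lemma \ref{lemkey} also shows that Theorem \ref{main}(a) requires a scalar input. Lemma \ref{lemsuff}, Proposition \ref{propred} and Lemma \ref{lemkey} hold with the same proofs when $u$ and the $Z_i$ take values in $\bR^2$, with products read as dot products and the harmonics $k_i$ placed in the first channel. We can then use the obstruction known from broadcasting \cite{luo07}.

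\begin{corollary}\label{cortwo}
With two input channels, there are ensembles of $N$ oscillators for which $\Pper\ge cN\,\Pall>0$.
\end{corollary}

\begin{proof}
The complex lines in $\bC^2$ form a two-dimensional sphere. We can therefore choose $N$ unit vectors $z\in\bC^2$, with nonzero entries, such that every unit vector lies within $CN^{-1/2}$ of a unimodular multiple of one of them. Let $\cY$ consist of the functions $Y=6\re(ze^{\ri\theta})$, for which $h_Y(v)=6|z\cdot\overline{\wh v(1)}|$. Let $V_j$ equal $\sqrt2\cos\theta$ in channel $j$ and zero in the other channel. Then $h_Y(V_j)=3\sqrt2|z_j|$, which gives (i). Approximating a unit vector orthogonal to $\wh v(1)$ gives (ii) with $R=c\sqrt N$.
\end{proof}

\section{Entrainment under parameter uncertainty}\label{secrob}

We return to a scalar input. A neural population is often described by a model with $d$ uncertain parameters that range over a cube, as in \cite{zlotnik12}, where $d=7$. Such an ensemble is infinite. If a margin is allowed in the detuning, Theorem \ref{main} still applies, and the loss is at most quadratic in $d$.

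\begin{corollary}\label{corpar}
Let $Z_p$ and $\delta_p$, for $p\in[0,1]^d$, be non-constant PRCs and detunings with
\[
\|Z_p-Z_{p'}\|+|\delta_p-\delta_{p'}|\le\ell\max_j|p_j-p_j'| .
\]
Let $\eta>0$, and suppose that every finite ensemble drawn from the pairs $(Z_p,\delta_p\pm\eta)$ has $\Pall\le P$. Put $R=2+\ell(1+\sqrt P)/\eta$. Then one waveform $v$ with
\[
\|v\|^2\le C(d\log R)^2P
\]
satisfies the averaged locking condition (\ref{lock}) for $(Z_p,\delta_p)$ at every $p\in[0,1]^d$.
\end{corollary}

\begin{proof}
Let $\nu=\lceil C_1(dR)^2\rceil$ with $C_1\ge3$, and divide the cube into $\nu^d$ equal cells. Apply Theorem \ref{main}(a) and Proposition \ref{propred} to the $N=2\nu^d$ pairs $(Z_p,\delta_p\pm\eta)$ at the cell centers. Since $\log\log N\ge\log(d+1)$, we obtain a waveform with $\|v\|\le C(\log C_1)\,d\,(\log R)\sqrt P$, for which $\delta_p+\Lambda_{Z_p,v}$ takes both values $\pm\eta$ at every center. Within a cell, this function changes by at most $\ell(1+\|v\|)/\nu$. That is less than $\eta$ when $C_1$ is a large absolute constant, so the function has a zero for every $p$.
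\end{proof}

\section{Conclusions}\label{secconc}

We have determined, up to absolute constants, the worst-case cost of restricting a weak scalar entraining input to one periodic waveform. For $N$ uncoupled oscillators near their limit cycles it is $(\log N/\log\log N)^2$. The upper bound does not depend on the shapes of the PRCs, on their number of harmonics, or on the dimensions of the underlying models. It thus gives a general justification for designing a single waveform. The lower bound shows that alternating between two waveforms and two frequencies can nevertheless save an unbounded factor while keeping every oscillator phase-locked. With two input channels the saving can be at least proportional to $N$, which suggests that modulated inputs deserve attention in stimulation with several electrodes.

The limit $\eP\to0$ is taken with the ensemble fixed, and we have not estimated how small $\eP$ must be. The gap between our absolute constants is large. The ensembles in Theorem \ref{main}(b) use very high harmonics, and we do not claim that Hodgkin--Huxley populations show a comparable gap. Natural next questions are the size of the gap for PRCs with few harmonics, the efficient computation of near-optimal waveforms, and the effects of noise and coupling.

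\appendix

\section{Survival of randomly placed peaks}\label{apppeak}

We prove Lemma \ref{lempeak}. The idea is to give each peak two possible positions and to choose between them by a coin toss. If all peaks are cancelled, the cancelling terms reveal almost all of the tosses, but those terms have too few sign patterns to do so.

After translating each $F_j$, we may assume that $F_j(0)\ge1$. Let $E$ be the event that some function $X$ of the form (\ref{adv}), with $\chi\in\cU$ and $|x|^2\le q$, has $\max X<\kappa$. Such an $X$ has mean zero, so its negative part has mean at most $\kappa$. Hence $X\le-\frac18$ on at most a fraction $8\kappa$ of the circle.

Let $t_1',\dots,t_q'$ be further independent uniform phases. Let $E'$ be the event that some $X$ of the same form satisfies
\begin{equation}\label{ghost}
X(t_j)<\kappa\ \text{ for all }j,\qquad X(t_j')>-\tfrac18\ \text{ for all but at most }16\kappa q\text{ indices }j .
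\end{equation}
For each $t\in E$, Markov's inequality shows that $E'$ has conditional probability at least $\frac12$. Thus $\bP(E)\le2\bP(E')$.

To generate $t$ and $t'$, draw $2q$ independent uniform points $s_\alpha$, two for each $j$, and write $j(\alpha)$ for the index to which $\alpha$ belongs. Independent fair coins then decide which point of each pair is $t_j$ and which is $t_j'$. Let $z\in\{0,1\}^{2q}$ be the indicator of the points chosen as the $t_j$. Given $s=(s_\alpha)$, the vector $z$ is uniform on $2^q$ values. Define a matrix $\mathsf A$ with zero diagonal by $\mathsf A_{\alpha\alpha'}=F_{j(\alpha')}(s_\alpha-s_{\alpha'})$ for $\alpha\ne\alpha'$. Then
\begin{equation}\label{eval}
X(s_\alpha)=F_{j(\alpha)}(0)z_\alpha+(r+\chi)(s_\alpha)+(\mathsf Az)_\alpha+\sum_ae_a(s_\alpha)x_a .
\end{equation}

Order the indices linearly. Call $\alpha$ left-heavy if $\sum_{\alpha'<\alpha}\mathsf A_{\alpha\alpha'}^2>\sqrt\kappa$. This event depends only on the points up to $s_\alpha$. Given the earlier points, the sum has mean at most $2\kappa$, so the event has conditional probability at most $2\sqrt\kappa$. The probability that more than $q/100$ indices are left-heavy is therefore at most $2^{2q}(2\sqrt\kappa)^{q/100}$, which is at most $2^{-q/2}$ for small $\kappa$. Reversing the order gives the same bound for right-heavy indices, defined by summing over $\alpha'>\alpha$. Call an index light if it is neither left-heavy nor right-heavy. Outside an event of probability $2\cdot2^{-q/2}$, all but at most $0.02q$ indices are light. Fix $s$ with this property.

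Let $\mathsf M$ be the matrix that maps $(z,x)$ to the sum of the last two terms of (\ref{eval}), with rows restricted to the light indices. The sum of the squares of its entries is at most $2q(2\sqrt\kappa+\kappa)\le6\sqrt\kappa\,q$. Splitting its singular values at $\kappa^{1/8}$ gives $\mathsf M=\mathsf M_1+\mathsf M_2$, where $\mathsf M_1$ has rank at most $6\kappa^{1/4}q$ and $\mathsf M_2$ has operator norm at most $\kappa^{1/8}$. Since $|(z,x)|^2\le2q$, at most $128\kappa^{1/4}q$ entries of $\mathsf M_2(z,x)$ exceed $\frac18$ in modulus. The vector
\[
y_\alpha=(r+\chi)(s_\alpha)+\big(\mathsf M_1(z,x)\big)_\alpha,\qquad\alpha\text{ light},
\]
lies in an affine space of dimension at most $7\kappa^{1/4}q$ that depends only on $s$.

Suppose that (\ref{ghost}) holds, and consider a light index that is neither an exception in (\ref{ghost}) nor one of the large entries of $\mathsf M_2(z,x)$. By (\ref{eval}), $z_\alpha=1$ implies $y_\alpha<\kappa-1+\frac18<-\frac12$, and $z_\alpha=0$ implies $y_\alpha>-\frac14$. For small $\kappa$, the vector $z$ therefore differs from the indicator of $\{\alpha\text{ light}:y_\alpha<-\frac12\}$ in at most
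\[
\big(0.02+128\kappa^{1/4}+16\kappa\big)q\le0.03q
\]
places.

As $y$ ranges over an affine space of dimension $k$, the sets $\{\alpha:y_\alpha<-\frac12\}$ form a class of Vapnik--Chervonenkis dimension at most $k$ \cite{wenocur81}. By Sauer's lemma \cite{sauer72}, there are at most $\sum_{i\le k}\binom{2q}{i}$ of them. We have $k\le0.03q$ for small $\kappa$, so the number of vectors $z$ for which $E'$ occurs is at most
\[
\bigg(\sum_{i\le0.03q}\binom{2q}{i}\bigg)^2\le2^{4q\,h_2(0.015)}\le2^{q/2},
\]
where $h_2$ is the binary entropy and $h_2(0.015)<0.113$. It follows that $\bP(E')\le3\cdot2^{-q/2}$, and hence $\bP(E)\le6\cdot2^{-q/2}$. \qed

\section{Sums over arithmetic progressions}\label{appprog}

We prove Lemma \ref{lemprog}. Consider the symmetric convex body
\[
K=\big\{y\in[-L,L]^I:|\cA_{b,s}y|\le1\text{ for all admissible }(b,s)\big\},
\]
which contains $[-1,1]^I$. We first show that its volume is at most $C^M$. Below, $o(1)$ refers to $L\to\infty$.

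Identify $I$ with the integers modulo $M$, so that $\cA_{b,s}$ is defined for all $b\in I$ and $1\le s\le D$. The pairs that are not admissible form a fraction at most $2LD/M=2L/D$. Let $x$ be uniform in $[-1,1]^I$, and put
\[
w_{b,s}=\prod_{|l|<L}(1+x_{b+ls})\in[0,4^L].
\]
For every $y\in\bR^I$, collecting the terms that contain $y_k$ gives
\begin{equation}\label{deg}
\frac1{MD}\sum_{b,s}w_{b,s}\cA_{b,s}y=\frac1M\sum_ky_k(1+x_k)m_k,\qquad
m_k=\sum_l\frac{c_l}D\sum_{s=1}^D\prod_{l'\ne l}\big(1+x_{k+(l'-l)s}\big).
\end{equation}
Each product in $m_k$ has mean one and is bounded by $4^L$. Fix $k$ and $l$. Since $4LD<M$, the products for $s$ and $s'$ are independent unless $(l'-l)s=(l''-l)s'$ as integers for some $l',l''\ne l$. For each $s$ this happens for at most $4L^2$ values of $s'$. The average over $s$ therefore has variance at most $4L^216^L/D$, and $\bE|m_k-1|\le2L2^{-L}$. By Markov's inequality, the set $\mathcal G$ of $x$ for which $M^{-1}\sum_k|m_k-1|\le4L2^{-L}$ fills at least half of the cube.

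Let $x\in\mathcal G$. Taking $y\equiv1$ in (\ref{deg}) shows that the average of $w_{b,s}$ is at most $2+o(1)$. For $y\in K$, the average of $\cA_{b,s}y$ is $M^{-1}\sum_ky_k$, so (\ref{deg}) gives
\[
\frac1M\sum_kx_ky_k=\frac1{MD}\sum_{b,s}(w_{b,s}-1)\cA_{b,s}y+o(1)\le3+o(1)\le4 .
\]
Here we used $|\cA_{b,s}y|\le1$ for admissible pairs, while the other pairs contribute at most $(2L/D)4^LL=o(1)$. Thus the polar body $K^\circ$ contains $\mathcal G/(4M)$, and $\vol K^\circ\ge\frac12(2M)^{-M}$. The Blaschke--Santal\'o inequality \cite{pisier89} bounds $\vol K\cdot\vol K^\circ$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/M)^M$. Hence
\[
\vol K\le2(4\pi e)^M .
\]

Take a maximal subset of $K$ whose points are at mutual distance at least $1$ in the maximum norm. The open cubes of side $1$ centered at these points are disjoint and lie in $\frac32K$, so there are at most $2(6\pi e)^M\le53^M$ points. Consequently there is a set $\mathcal N_K\subset\bC^I$ of at most $53^{2M}$ points that approximates every element of $K+\ri K$ to within $\sqrt2$ in each coordinate.

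Let $C_0=25\cdot53^8$, and choose the $\xi_k$ independently and uniformly on the unit circle. If $\xi$ fails the conclusion of the lemma, then there is a vector $y$ such that both $y$ and $\xi y$ lie in $K+\ri K$, and $|y_k|\ge C_0$ on a set $J$ of $M/2$ indices. Let $a,a'\in\mathcal N_K$ approximate $y$ and $\xi y$. For $k\in J$ we have $|a_k|\ge C_0/2$ and $|\xi_ka_k-a_k'|\le2\sqrt2$, so that
\[
|\xi_k-a_k'/a_k|\le6/C_0 .
\]
A disc of radius $\varrho<1$ contains at most a fraction $\varrho$ of the unit circle. A union bound over $a$, $a'$ and $J$ shows that $\xi$ fails with probability at most
\[
53^{4M}\,2^M\,(6/C_0)^{M/2}=(24/25)^{M/2}<1 .
\]
Some $\xi$ therefore has the required property. \qed

\end{document}
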